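# Identification of BLP models with unrestricted controls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what the moment restriction of Berry, Levinsohn and Pakes (1995) identifies when mean utility is an unknown function of the characteristics and completeness is not assumed. First, if the support of the characteristics reaches the origin, the shares of $J$ products always identify the first $J$ moments of an arbitrary taste distribution. This is sharp for every $J\ge2$: distributions that share $J$ moments can be observationally equivalent, even with randomized prices. Second, a model with normal tastes is globally identified from any open set of characteristics once it has three products and three random coefficients, and neither number can be lowered. The strength of identification is bounded below independently of the number of controls. Third, this conclusion extends to a random coefficient on an endogenous price when the first-stage residual is small, and can fail otherwise.

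## 1 Introduction

The demand model of Berry, Levinsohn and Pakes (1995), henceforth BLP, rests on one restriction: unobserved quality has mean zero given characteristics and cost shifters. Jin (2026) lets mean utility in this model be an unknown function of very many characteristics. This guards against omitted variables. It also absorbs all variation in a product's own characteristics, which raises the question of what is left to identify tastes.

The literature avoids this question in two ways. Estimation theory assumes that the moments have a unique zero and a Jacobian of full rank, as in Conditions 3.3(i) and 3.4(i) of Jin (2026). Nonparametric theory assumes that the instruments are complete for shares and prices (Berry and Haile, 2014), a condition that cannot be tested (Canay, Santos and Shaikh, 2013). The difficulty is that the inverse demand function is nonlinear in the shares, while mean independence says almost nothing about how shares are distributed given the instruments.

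We ask what is identified for *every* such distribution. We allow arbitrary price setting, heteroskedasticity and dependence across products.

The first contribution is an exact answer for unrestricted tastes. With $J$ products and characteristics whose support reaches the origin, the moments of order at most $J$ are always identified (Theorem 3.1), and the next moment need not be (Theorem 3.2). Mean independence therefore delivers a definite amount of information about heterogeneity, and no finite number of products guarantees the whole distribution.

The second contribution concerns the normal specification used in most applications. Three products and three random coefficients give global identification on any open set of characteristics (Theorem 4.1). The only relevance condition is that the instruments move one price difference. With two products, or with two random coefficients, identification can fail (Theorem 4.2). Adding random coefficients can thus restore identification.

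The third contribution covers a random coefficient on price (Theorem 5.1). It also shows that finitely many residualized instruments satisfy the two identification conditions of Jin (2026), so that these conditions become consequences of primitive ones (Corollary 5.1).

**Literature Review.** Identification of the parametric model is assumed by Berry, Linton and Pakes (2004), Freyberger (2015), Sawada and Kawaguchi (2020) and Jin (2026). The closest work is Jin and Xie (2026). They give an example in which optimal instruments lose the identification provided by the conditional restriction, and then estimate under the assumption that this restriction identifies the model. We study when that assumption is true.

Dunker, Hoderlein and Kaido (2023) recover the taste distribution after identifying demand by completeness. Borusyak, Chen, Hull and Lei (2026) replace completeness by a related condition, faithfulness. Wang (2023) estimates the distribution by sieves, and Lu, Shi and Tao (2023) let $J$ grow. We keep $J$ fixed and use neither completeness nor faithfulness.

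Several of our tools have precedents. Fox, Kim, Ryan and Bajari (2012) and Allen and Rehbeck (2020) read taste moments from derivatives of a known demand function at the origin; here demand is not known. Salanié and Wolak (2022) expand the inverse demand function in the moments of tastes, and Lemma A.1 is an expansion of that kind. Gandhi and Houde (2019) stress the identifying role of nearby rivals. Replacing an unknown conditional law by a convex hull is standard in partial identification (Beresteanu, Molchanov and Molinari, 2011).

**Organization of the Paper.** Section 2 sets out the model. Sections 3 and 4 treat unrestricted and normal tastes. Section 5 treats price heterogeneity and inference, and Section 6 concludes. The appendices contain the lemmas and all proofs.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm, and $\Lambda$ for the logistic distribution function. The divided difference of $\phi$ is $\phi[x_0,\dots,x_m]$, with the usual convention for repeated points. Constants $C$ may change from line to line.

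## 2 BLP Model with Unrestricted Controls

### 2.1 Framework

We suppress the market index. There are $J\ge2$ products and an outside good. Utilities are $u_{i0}=\epsilon_{i0}$ and
$$
u_{ij}=f_j(x_j,c)+\alpha p_j+\xi_j+\tilde x_j'\nu_i+\epsilon_{ij},\qquad \tilde x_j=(1,x_j')'.
$$
The $\epsilon_{ij}$ are i.i.d. type I extreme value. The characteristics $x_j\in\mathbb R^d$ carry random coefficients. The taste vector $\nu_i\sim F$ is independent of everything else and has mean zero, since $f_j$ absorbs its mean. There is *no random intercept* if its first coordinate is zero.

The controls $c$ lie in an arbitrary Borel space. They may include all the other characteristics of all products. The functions $f_j$ are unknown. Price has a fixed coefficient until Section 5.

Let $X=(x_1,\dots,x_J)$, let $\tilde X$ have rows $\tilde x_j'$, and let $\pi_0,\dots,\pi_J$ be the logit choice probabilities. For every $s=(s_0,\dots,s_J)$ in the open simplex, the equations
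$$
s_j=\int\pi_j(y+\tilde X\nu)\,dF(\nu),\qquad j=1,\dots,J,
$$
have a unique solution $y(s,X,F)\in\mathbb R^J$ (Berry, 1994).

Let $w$ be the excluded instruments, $Z=(X,c,w)$ and $\bar p=\mathbb E[p\mid Z]$. A structure $(F,\alpha,f)$ *fits* the distribution of the data if
$$
\mathbb E[\,y_j(s,X,F)-\alpha p_j\mid Z\,]=f_j(x_j,c),\qquad j=1,\dots,J. \tag{1}
$$
This is the restriction $\mathbb E[\xi\mid Z]=0$. Since pricing is unrestricted, any two structures that fit are observationally equivalent.

### 2.2 Conditions

Fix a nonempty bounded open convex set $\mathcal X\subset\mathbb R^d$.

**Condition 2.1 (Boundedness).** Almost surely $|X|\le M$, $|p|\le M$ and $s\in\mathcal S:=\{s:\min_{0\le j\le J}s_j\ge\underline s\}$, where $\underline s>0$.

**Condition 2.2 (Overlap).** The conditional law of $X$ given $c$ is at least $\underline\rho>0$ times Lebesgue measure on $\mathcal X^J$.

**Condition 2.3 (Relevance).** $\operatorname{Var}(\bar p_1-\bar p_2\mid X,c)\ge\underline v>0$ whenever $X\in\mathcal X^J$.

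**Remark 1.** Condition 2.1 follows from the boundedness assumptions of Jin (2026). Condition 2.2 says that the products can be similar to one another; $\mathcal X$ may be arbitrarily small. A single binary cost shifter can satisfy Condition 2.3.

Our counterexamples use *randomized-price designs*. In such a design there are no controls, $X$ is uniform on $\mathcal X^J$, and $p=w$ is uniform on $[1,2]^J$ and independent of $X$. Shares take finitely many interior values. Conditions 2.1–2.3 then hold.

## 3 Unrestricted Taste Distributions

In this section there is no random intercept.

**Theorem 3.1 (The first $J$ moments).** *Suppose Conditions 2.1–2.3 hold and the closure of $\mathcal X$ contains the origin. Let $(F,\alpha,f)$ and $(F^*,\alpha^*,f^*)$ fit, where $F$ and $F^*$ have finite moments of order $J+1$. Then $\alpha=\alpha^*$, and all joint moments of $F$ and $F^*$ of order at most $J$ coincide.*

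**Theorem 3.2 (No further moment).** *Let $J\ge2$ and $d=1$. Let $F$ and $F^*$ be any compactly supported mean-zero distributions with the same first $J$ moments. There is a randomized-price design on an interval around the origin under which both $(F,-1,0)$ and $(F^*,-1,0)$ fit.*

**Remark 2.** Theorem 3.1 gives global identification within any family determined by $J$ moments. Examples are normal tastes for $J\ge2$, a lognormal coefficient for $J\ge3$, and $L$ latent classes for $J\ge2L-1$. In Theorem 3.2 the two structures have the same mean utility, so knowing $f$ and $\alpha$ would not help. That theorem extends to $d>1$ by placing the heterogeneity on one coordinate.

## 4 Normal Taste Distributions

Let $F=\mathcal N(0,\Sigma)$, and write $y(s,X,\Sigma)$ for the inverse. Let $A$ be the $d\times d$ block of $\Sigma$ that excludes the intercept. The true structure $(\Sigma_0,\alpha_0,f_0)$ fits. Let $\Theta$ be any compact set of positive semidefinite matrices containing $\Sigma_0$.

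**Condition 4.1.** $J\ge3$, $\operatorname{rank}A_0\ge3$, and one of the following holds.

(a) No matrix in $\Theta$ has a random intercept. All $f$ are admissible.

(b) The admissible $f_j(\cdot,c)$, including the true ones, are those that are affine along a given direction $e_*$ with $e_*'A_0e_*>0$. A random intercept is allowed.

**Remark 3.** Case (b) contains the usual linear specification. Candidate matrices may have any rank, and the coefficients may be correlated.

Define the distance of a parameter from fitting by
$$
N(\Sigma,\alpha)=\inf_{f\text{ admissible}}\big\|\,\mathbb E[y(s,X,\Sigma)-\alpha p\mid Z]-(f_j(x_j,c))_{j\le J}\,\big\|.
$$

**Theorem 4.1 (Global identification).** *Under Conditions 2.1–2.3 and 4.1,*
$$
N(\Sigma,\alpha)\ge c_0\big(|\Sigma-\Sigma_0|+|\alpha-\alpha_0|\big)\qquad\text{for all }\Sigma\in\Theta,\ \alpha\in\mathbb R. \tag{2}
$$
*The constant $c_0>0$ depends only on $J,\mathcal X,\Theta,\Sigma_0,e_*,M,\underline s,\underline\rho$ and $\underline v$. In particular, $(\Sigma_0,\alpha_0,f_0)$ is the only structure that fits.*

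**Remark 4.** The constant does not otherwise depend on the controls, on $f_0$, on the law of $\xi$, or on pricing. The proof looks at markets whose products are nearly identical. There, normality forces the gap between two fitting mean utilities, net of a known quadratic, to have a Hessian of rank at most two. This is incompatible with three dimensions of heterogeneity.

**Theorem 4.2 (Three and three are needed).** *Suppose there is no random intercept, $f$ is unrestricted, and one of the following holds:*

*(i) $d=1$, $A_0>0$ and $J\ge2$ is arbitrary;*

*(ii) $J=2$, $d$ is arbitrary and $A_0\ne0$;*

*(iii) $J=3$, $d=2$ and $A_0$ is nonsingular.*

*Then there is a randomized-price design under which $\Sigma_0$ and some $\Sigma\ne\Sigma_0$ both fit. In (i) and (ii) one can take $\Sigma=0$, the plain logit model.*

## 5 Price Heterogeneity and Inference

### 5.1 A random coefficient on price

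Now let price be the last coordinate of $x_j=(x_j^\circ,p_j)$. The instruments are $Z=(X^\circ,c,w)$, and mean utility is $f_j(x_j^\circ,c)+\alpha p_j$ with $f_j$ unrestricted. Tastes are normal, and a random intercept is allowed. Put $\bar X=\mathbb E[X\mid Z]$.

**Condition 5.1.** Condition 2.1 holds, and Condition 2.2 holds for $\bar X$. Moreover $J\ge3$, $\operatorname{rank}A_0\ge3$, and the price coefficient has positive variance.

**Theorem 5.1.** *Under Condition 5.1 there are $\bar\varepsilon>0$ and $c_0>0$, depending only on $J,\mathcal X,\Theta,\Sigma_0,M,\underline s$ and $\underline\rho$, such that (2) holds whenever $\mathbb E[\,|p-\bar p|\mid Z\,]\le\bar\varepsilon$ almost surely.*

**Proposition 5.1.** *Let $J\ge2$ and $d\ge1$. Take any $(\Sigma_0,\alpha_0)$ and $(\Sigma,\alpha)$ with different variances of the price coefficient. There is a distribution of the data under which both fit, Condition 2.1 holds, and Condition 2.2 holds for $\bar X$.*

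**Remark 5.** Some restriction on the first stage is therefore necessary, even when the instruments move every price separately. With $d=1$, the proposition applies to the baseline model of Jin (2026). Theorem 5.1 also covers control functions: if $c$ contains the first-stage residual and (1) holds given this larger $Z$, then $p=\bar p$.

### 5.2 Inference

Let $\phi_1,\phi_2,\dots$ be bounded $\mathbb R^J$-valued functions of $Z$ whose span is dense in $L^2$. Use the instruments $z_j=(\phi_{1j},\dots,\phi_{nj})'$. The population orthogonal moment of Jin (2026) is, up to the factor $1/J$,
$$
m_n(\Sigma,\alpha)=\mathbb E\sum_{j=1}^J\big(z_j-\mathbb E[z_j\mid x_j^\circ,c]\big)\big(y_j(s,X,\Sigma)-\alpha p_j\big).
$$
Here $x_j^\circ=x_j$ if price has a fixed coefficient.

**Corollary 5.1.** *Fix a distribution of the data that satisfies the hypotheses of Theorem 4.1 with case (a), or those of Theorem 5.1. There are $n<\infty$ and $c_2>0$ such that*
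$$
|m_n(\Sigma,\alpha)|\ge c_2\big(|\Sigma-\Sigma_0|+|\alpha-\alpha_0|\big)\qquad\text{for all }\Sigma\in\Theta,\ \alpha\in\mathbb R.
$$

**Remark 6.** The zero of $m_n$ is thus unique and well separated, and at an interior parameter its Jacobian has full rank. These are Conditions 3.3(i) and 3.4(i) of Jin (2026), for a fixed distribution with possibly infinitely many controls. The other hypotheses of the $\sqrt T$-normality theorem in that paper concern sampling, regularity, weighting, the variance of the score and $o_p(T^{-1/4})$ nuisance rates.

## 6 Conclusion

Without completeness, the BLP restriction guarantees exactly $J$ moments of an unrestricted taste distribution. It guarantees the whole normal model once there are three products and three random coefficients.

These are worst-case statements, and a particular data distribution may identify more. Our counterexamples let the higher moments of $\xi$ depend on the instruments, so they do not address full independence. The constants $c_0$ and $\bar\varepsilon$ come from a compactness argument and may be small when $J$ or $d$ is large. We leave open the case of two random coefficients with $J\ge4$, and that of a random intercept with entirely unrestricted mean utility and a fixed price coefficient.

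## A Appendix: Lemmas

For fixed $(s,X,F)$, with $y=y(s,X,F)$, define
$$
K_F(x)=\log\Big(s_0^{-1}\int e^{\tilde x'\nu}\,\pi_0(y+\tilde X\nu)\,dF(\nu)\Big).
$$
The share equations then read
$$
y_j=\log(s_j/s_0)-K_F(x_j). \tag{3}
$$
Without a random intercept we set $x_0=0$, and $K_F(0)=0$.

**Lemma A.1 (Inversion).**

*(i) If $F$ has a finite mean, then $y$ is $C^1$ in $(s,X)$, and $|K_F(x_j)-K_F(x_l)|\le C|x_j-x_l|$ for $s\in\mathcal S$.*

*(ii) Let $d=1$, with no random intercept. Let $F,F^*$ have finite moments of order $k+1$ and equal moments of order below $k$. Let $\gamma$ be the difference of their $k$-th moments. Define*
$$
Q_{s,X}(x)=\frac{\partial^k}{\partial t^k}\bigg|_{t=0}\frac{e^{tx}}{\sum_{l=0}^Js_le^{tx_l}}=x^k-k\Big(\sum_ls_lx_l\Big)x^{k-1}+\cdots.
$$
*As $r=\max(|x|,|x_1|,\dots,|x_J|)\to0$, uniformly in $s\in\mathcal S$,*
$$
K_F(x)-K_{F^*}(x)=\frac{\gamma}{k!}\big[Q_{s,X}(x)-Q_{s,X}(0)\big]+O(r^{k+1}).
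$$
*This holds for $x\in\{x_0,\dots,x_J\}$, and for all $x$ if $F$ and $F^*$ have compact support.*

**Lemma A.2 (Regularity).** *Let $H:\mathcal S\times\mathcal X^J\to\mathbb R^J$ be continuous, with $|H_j-H_l|\le C|x_j-x_l|$. Suppose measurable functions $g_j$ satisfy*
$$
(g_j(x_j))_{j\le J}\in\operatorname{conv}H(\mathcal S,X) \tag{4}
$$
*for almost every $X$. Then all the $g_j$ agree almost everywhere with one Lipschitz function $g$, which satisfies (4) for every $X$.*

For normal tastes put $q(x)=\tilde x'\Sigma\tilde x$ and $b(x)=\frac12\nabla q(x)$. Thus $b$ is affine with linear part $A$. Let $S=1-s_0$, and let $\eta$ be standard normal.

**Lemma A.3 (Normal tastes).**

*(i) $K_F(x)=\frac12q(x)+\Psi(x)$, where*
$$
\Psi(x)=\Phi(y+\tilde X\Sigma\tilde x)-\Phi(y),\qquad \Phi(z)=\log\int\pi_0(z+\tilde X\nu)\,dF.
$$
*Both $y$ and $\Psi$ are smooth in $(x,s,X,\Sigma)$, up to the boundary of the positive semidefinite cone.*

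*(ii) Let $X=(a,\dots,a)$ and $v=q(a)$. Put $\ell(z)=\log\mathbb E\Lambda(-z-\sqrt v\eta)$, and let $\delta$ solve $\ell(\delta)=\log s_0$. Then*
$$
\Psi(x)=\ell\big(\delta+v+b(a)'(x-a)\big)-\ell(\delta).
$$
*Hence $\nabla\Psi(a)=-\mu\, b(a)$ and $\nabla^2\Psi(a)=-\kappa\, b(a)b(a)'$, where $\mu(S,v)=-\ell'(\delta+v)$ and $\kappa(S,v)=-\ell''(\delta+v)$. We have $\mu>0$ and $\kappa>0$, and $\partial_v\mu>0$ for $v>0$. Every derivative of $\ell$ is bounded.*

*(iii) For $v>0$, the following functions of $S\in(0,1)$ are linearly independent: $1$, $S$, $S^2$, $\ell(\delta+v)-\ell(\delta)$, and $\ell^{(m)}(\delta+v)$ for $m\ge1$.*

Let $\mathcal K$ be the compact set of pairs $(h,\Gamma)$ with $h\ge0$, $\Gamma$ symmetric, $|\Gamma|=1$ and $\Sigma_0+h\Gamma\in\Theta$. In case (a) of Condition 4.1, the first row of $\Gamma$ is also required to vanish. Put
$$
H^{h,\Gamma}(s,X)=\int_0^1\partial_\Sigma y(s,X,\Sigma_0+th\Gamma)[\Gamma]\,dt,
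$$
so that $y(s,X,\Sigma_0+h\Gamma)-y(s,X,\Sigma_0)=hH^{h,\Gamma}(s,X)$. Let $\mathcal G=L^2(\mathcal X)$ in case (a). In case (b), let $\mathcal G$ be the closed subspace of functions affine along $e_*$.

**Lemma A.4 (Separation).** *Under Condition 4.1 there is $c_1>0$ such that, for all $(h,\Gamma)\in\mathcal K$ and $g_1,\dots,g_J\in\mathcal G$,*
$$
\int_{\mathcal X^J}\operatorname{dist}\Big((g_j(x_j))_{j\le J},\ \operatorname{conv}H^{h,\Gamma}(\mathcal S,X)\Big)^2dX\ge c_1^2.
$$

For $S\in[0,1]$, define $a_n(S)$ by $\sum_na_n(S)t^n/n!=(1-S+Se^t)^{-1}$. It is a polynomial of degree $n$. Let $Q^S(x)=\sum_{n\le k}\binom kna_n(S)x^{k-n}$. This is the polynomial $Q_{s,X}$ when mass $1-S$ sits at $0$ and mass $S$ sits at $1$.

**Lemma A.5 (A moment problem).** *Let $k\ge3$ and $1\le m\le k-1$. In the affine space of monic polynomials of degree $k$ modulo constants, $x^{k-m}(x-1)^m$ is an interior point of $\operatorname{conv}\{Q^S:S\in[0,1]\}$.*

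**Lemma A.6 (Construction).** *Fix $a\in\mathbb R^d$ and $F$ with a finite mean. Let $D(s,X)\in\mathbb R^n$ and $\theta(X)\in\mathbb R^n$ be measurable. They are defined for $s$ in the open simplex and for $X$ near $(a,\dots,a)$ with distinct entries. Suppose every sequence $X\to(a,\dots,a)$ has a subsequence along which:*

- *$D(\cdot,X)$ converges pointwise to a bounded continuous function $D_*$;*
- *$\theta(X)$ converges to an interior point $\theta_*$ of the convex hull of the range of $D_*$.*

*Then there is a randomized-price design on a ball around $a$ under which $(F,-1,0)$ fits and $\mathbb E[D(s,X)\mid Z]=\theta(X)$.*

## B Appendix: Proofs of Lemmas

### Proof of Lemma A.1

(i) The Jacobian of the shares in $y$ is the mean of $\operatorname{diag}(\pi)-\pi\pi'$, where $\pi=(\pi_1,\dots,\pi_J)'$. It is positive definite, so the implicit function theorem applies. By Jensen's inequality,
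$$
K_F(x_l)-K_F(x_j)=\log\int e^{(\tilde x_l-\tilde x_j)'\nu}\,\frac{\pi_j}{s_j}\,dF\ \ge\ -\frac{|x_l-x_j|}{\underline s}\int|\nu|\,dF.
$$
Exchanging $j$ and $l$ gives the bound.

(ii) For $z=(z_0,\dots,z_J)$ let
$$
\varphi(\nu)=\frac{e^{x\nu}}{\sum_ls_le^{x_l\nu-z_l}},\qquad T_F(x,z)=\log\int\varphi\,dF.
$$
By (3), $K_F(x)=T_F(x,z)$ at $z_l=K_F(x_l)$. By (i), these $z_l$ are $O(r)$.

If $x$ is one of the $x_l$, then $\varphi$ is a bounded multiple of a logit probability. Its $n$-th derivative is then $O(r^n)$, uniformly in $\nu$. For general $x$ the same holds on a compact support. Taylor's formula gives, for $z=O(r)$,
$$
T_F(x,z)-T_{F^*}(x,z)=\frac\gamma{k!}Q_{s,X}(x)+O(r^{k+1}),\qquad \partial_{z_l}T_{F^*}(x,z)=s_l+O(r).
$$
Hence $\Delta=K_F-K_{F^*}$ satisfies
$$
\Delta(x)=\frac\gamma{k!}Q_{s,X}(x)+\sum_ls_l\Delta(x_l)+O\Big(r^{k+1}+r\max_l|\Delta(x_l)|\Big).
$$
Subtract the same equation at $x=0$, where $\Delta(0)=0$. Evaluating at the $x_l$ shows that $\max_l|\Delta(x_l)|=O(r^k)$. The claim follows. ∎

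### Proof of Lemma A.2

For $j\ne l$, (4) gives $|g_j(x)-g_l(x^*)|\le C|x-x^*|$ for almost every pair $(x,x^*)$. The $g_j$ are therefore essentially bounded. Averaging over small balls extends the inequality to all pairs of Lebesgue points. So the $g_j$ agree almost everywhere with one Lipschitz function. The set $\operatorname{conv}H(\mathcal S,X)$ is compact and depends continuously on $X$, so (4) extends to every $X$. ∎

### Proof of Lemma A.3

(i) Tilting $\mathcal N(0,\Sigma)$ by $e^{\tilde x'\nu}$ shifts its mean to $\Sigma\tilde x$ and produces the factor $e^{q(x)/2}$. This gives the formula.

By the heat equation, a derivative in $\Sigma$ of a Gaussian average of logit probabilities is an average of their second derivatives. All derivatives of such averages therefore extend continuously to singular $\Sigma$. The implicit function theorem transfers this to $y$.

(ii) When all products equal $a$, we have $\Phi(z)=\ell(\log\sum_je^{z_j})$. Also $\tilde a'\Sigma\tilde x=v+b(a)'(x-a)$. This gives the formula for $\Psi$. The derivatives of $\ell$ are bounded because $|\Lambda^{(n)}|\le C_n\Lambda$.

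Put $\sigma=\sqrt v$, and evaluate $\Lambda$ at $\delta+\sigma\eta$. Undoing the tilt gives $S=\mathbb E\Lambda$ and $\mu=\mathbb E\Lambda^2/S>0$. Holding $S$ fixed gives $\mathbb E[\Lambda'(\eta+\partial_\sigma\delta)]=0$. Hence
$$
S\,\partial_\sigma\mu=2\,\mathbb E[\Lambda\Lambda'(\eta+\partial_\sigma\delta)]=2\,\mathbb E[\Lambda']\operatorname{Cov}(\Lambda,\eta),
$$
where the covariance is taken under the law weighted by $\Lambda'$. It is positive for $\sigma>0$, since $\Lambda$ is then strictly increasing in $\eta$.

Next, $-\ell''(z)=\mathbb E_*\Lambda'(z+U)-\operatorname{Var}_*\Lambda(z+U)$, where $U$ has density proportional to $\Lambda(-z-u)e^{-u^2/2v}$. The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}\phi\le\mathbb E[\phi'^2/W'']$ under a density $e^{-W}$ with $W''>0$. Here $W''=\Lambda'+1/v$, so the variance is strictly below $\mathbb E_*\Lambda'$. Thus $\kappa>0$. For $v=0$ we have directly $\mu=S$ and $\kappa=S(1-S)$.

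(iii) The function $L=e^\ell$ is a Gaussian convolution of a bounded function, so it is entire. It satisfies $L(-z)=1-L(z)$. If it had no zero, it would omit both $0$ and $1$, contrary to Picard's theorem. Let $\zeta$ be a zero.

Take a linear relation among the listed functions, with $S=1-L(\delta)$, and differentiate it in $\delta$. The result is an identity between meromorphic functions. At $\delta=\zeta-v$, the function $\ell^{(m+1)}(\delta+v)$ has a pole of order $m+1$, while $\ell'(\delta+v)-\ell'(\delta)$ has at most a simple pole. So every $\ell^{(m)}$ has coefficient zero.

Tilting gives
$$
\frac{L(\delta+v)}{L(\delta)}=e^{-\delta-v/2}\,\frac{1-L(\delta)}{L(\delta)},
$$
which has a pole at $\zeta$. Its logarithmic derivative is therefore not entire, so $\ell(\delta+v)-\ell(\delta)$ also has coefficient zero. What remains is a polynomial in $S$ that vanishes identically. ∎

### Proof of Lemma A.4

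**Step 1: reduction to an exact inclusion.** Suppose the integral tends to zero along a sequence. Since $H^{h,\Gamma}$ is uniformly bounded, the $g_j$ are bounded in $L^2$. Pass to a subsequence along which $(h,\Gamma)$ converges and the $g_j$ converge weakly in $\mathcal G$.

Then $H^{h,\Gamma}$ converges uniformly. The integral is convex and continuous in $(g_j)$, hence weakly lower semicontinuous. So it vanishes at the limit. By Lemma A.2, a single Lipschitz $g\in\mathcal G$ satisfies (4) for the limiting $H^{h,\Gamma}$ and every $X$. We show that this is impossible.

Let $q_0,b_0,A_0$ belong to $\Sigma_0$, let $q_1,b_1,A_1$ belong to $\Gamma$, and put $q=q_0+hq_1$. By (3) and Lemma A.3,
$$
H^{h,\Gamma}_j=-\tfrac12q_1(x_j)+D(x_j;s,X),\qquad D=-\int_0^1\partial_\Sigma\Psi\big|_{\Sigma_0+th\Gamma}[\Gamma]\,dt.
$$
Therefore $G=g+\frac12q_1$ satisfies
$$
(G(x_j))_j\in\operatorname{conv}\{(D(x_j;s,X))_j:s\in\mathcal S\}.
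$$

**Step 2: derivatives of $G$.** Take $x_1=a+te$ and $x_2=a-te$, and put all other products at $a$. This uses $J\ge3$. The inclusion gives
$$
|G(a+te)-2G(a)+G(a-te)|\le Ct^2|e|^2.
$$
So $G$ is semiconvex and semiconcave, and $\nabla G$ is locally Lipschitz.

Now take first and second differences, let $t\to0$, and apply Lemma A.3(ii). At every $a$, and for every direction $e$, the number $e'\nabla G$ lies in the convex hull over $S$ of $e'(\mu b_1+\dot\mu b_0)$. By separation,
$$
\nabla G\in\operatorname{conv}_S\{\mu b_1+\dot\mu b_0\}. \tag{5}
$$
At almost every $a$, and for every $e$,
$$
e'\nabla^2G\,e\in\operatorname{conv}_S\big\{\kappa\,(e'b_1)(2e'b_0+h\,e'b_1)+\dot\kappa\,(e'b_0)^2\big\}. \tag{6}
$$
Here $S$ ranges over a compact subset of $(0,1)$, and $\mu,\kappa$ are evaluated at $(S,q(a))$. Further,
$$
\dot\mu=q_1\int_0^1\partial_v\mu(S,q_0+thq_1)\,dt,
$$
and $\dot\kappa$ is defined in the same way.

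Let $U(a)=\operatorname{span}\{b_0(a),b_1(a)\}$. If $n\perp U(a)$, then (6) gives $(n+te)'\nabla^2G\,(n+te)=O(t^2)$ for every $e$. Hence $\nabla^2G\,n=0$, that is,
$$
\operatorname{range}\nabla^2G(a)\subset U(a). \tag{7}
$$

**Step 3: $b_0$ and $b_1$ are parallel everywhere.** Suppose not. Then they are linearly independent on some ball in $\mathcal X$.

We first check that $\nabla^2G$ is indefinite almost everywhere on this ball. If $h>0$, put $b=b_0+hb_1$. The expression in (6) equals
$$
h^{-1}\big[\kappa(S,q)(e'b)^2-\kappa(S,q_0)(e'b_0)^2\big].
$$
It is positive for all $S$ at a suitable $e\perp b_0$, and negative for all $S$ at a suitable $e\perp b$. If $h=0$, take $e'b_1=1$ and $e'b_0=\pm\varepsilon$ with $\varepsilon$ small. In both cases $\nabla^2G$ takes both signs, so its rank is at least two.

By (5), $\nabla G=m_1b_1+m_0b_0$, where $m_1>0$ and both coefficients are locally Lipschitz. Differentiating,
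$$
\nabla^2G=m_1A_1+m_0A_0+b_1\nabla m_1'+b_0\nabla m_0'.
$$
Put $t=m_0/m_1$. By (7), $\operatorname{range}(A_1+tA_0)\subset U(a)$ almost everywhere. So $A_1+tA_0$ has rank at most two.

Since $\operatorname{rank}A_0\ge3$, some $3\times3$ minor of $A_1+tA_0$ is a cubic in $t$ with nonzero leading coefficient. Thus the continuous function $t$ takes at most three values, and is constant on the ball.

Let $U^*$ be the span of the values of the affine map $b_1+tb_0$. For any $a$, it is spanned by $b_1(a)+tb_0(a)$ and the range of $A_1+tA_0$. So $U^*\subset U(a)$ for almost every $a$. Moreover $\nabla G$ takes its values in the fixed space $U^*$, so the range of $\nabla^2G$ lies in $U^*$.

That range has dimension at least two. Hence $U(a)=U^*$ almost everywhere, and $b_0$ maps the ball into a fixed plane. This contradicts $\operatorname{rank}A_0\ge3$.

**Step 4: the parallel case.** We now have the polynomial identities $b_{0,i}b_{1,l}=b_{0,l}b_{1,i}$. Two coordinates of $b_0$ have independent linear parts, so they are coprime. It follows that $b_1=\gamma b_0$ and $q_1=\gamma q_0+\tau$ for constants $\gamma,\tau$. They are not both zero, because $\Gamma\ne0$.

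Work on a ball where $b_0\ne0$, so that $q_0>0$. By (5), $\nabla G=\lambda b_0$ for a scalar function $\lambda$, and $\nabla^2G=\lambda A_0+b_0\nabla\lambda'$. By (7), this matrix has range in the line through $b_0$. Since $A_0$ has rank above one, $\lambda=0$. So $G$ is constant on the ball, and (5) gives
$$
0\in\operatorname{conv}_S\{\gamma\mu+\dot\mu\}. \tag{8}
$$

In case (a), $q_0$ and $q_1$ vanish at the origin, so $\tau=0$ and $q_1$ has the sign of $\gamma\neq0$. In case (b), $g=G-\frac12q_1$ is affine along $e_*$. Thus $\gamma\,e_*'A_0e_*=0$, so $\gamma=0$ and $q_1=\tau\ne0$.

By Lemma A.3(ii), $\mu>0$ and $\dot\mu$ has the sign of $q_1$. In both cases $\gamma\mu+\dot\mu$ has one strict sign for all $S$. This contradicts (8). ∎

### Proof of Lemma A.5

In this proof $\pi$ is the usual constant and $\mathrm i$ is the imaginary unit. Define
$$
\psi_{m,k}(\tau)=\sum_{n=0}^m\frac{\binom mn}{\binom kn}\frac{\tau^n}{n!}=\frac1{k!}\int_0^\infty(u+\tau)^mu^{k-m}e^{-u}\,du.
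$$
These are the classical numerators of the Padé approximants of $e^\tau$.

**Step 1: reduction to a positive functional.** For a polynomial $R$ put
$$
\omega(\tau)=\frac1{e^\tau-1}\,R\Big(\frac{e^\tau}{e^\tau-1}\Big),\qquad \mathcal LR=\frac1{2\pi\mathrm i}\oint_{|\tau|=1}\psi_{m,k}(\tau)\,\omega(\tau)\,d\tau.
$$
For small $t$, replacing $R(S)$ by $(1-S+Se^t)^{-1}$ turns $\omega$ into $1/(e^{\tau+t}-1)$. Therefore
$$
\sum_n(\mathcal La_n)\frac{t^n}{n!}=\psi_{m,k}(-t). \tag{9}
$$
So $\mathcal L1=1$. Applying $\mathcal L$ to the coefficients of $Q^S$ gives $x^{k-m}(x-1)^m$.

The polynomials $a_0,\dots,a_{k-1}$ form a basis of those of degree at most $k-1$. By the supporting hyperplane theorem, it suffices to prove the following:

> $\mathcal LR>0$ for every nonzero $R$ of degree at most $k-1$ that is nonnegative on $[0,1]$.

Since $Q^{1-S}(1-x)=(-1)^kQ^S(x)$, the lemma for $m$ is equivalent to the lemma for $k-m$.

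**Step 2: the cases $m=1$ and $(k,m)=(4,2)$.** Expand (9) in powers of $e^t-1$. For $(k,m)=(4,2)$ this gives $\mathcal LS^n=1/(n+1)$ for $n\le3$. So $\mathcal LR=\int_0^1R>0$.

For $m=1$ it gives $\mathcal LS^n=1/(nk)$ for $n\ge1$. Hence
$$
\mathcal LR=R(0)+\frac1k\int_0^1\frac{R(S)-R(0)}S\,dS.
$$
Gauss–Legendre quadrature with $n=\lfloor k/2\rfloor$ nodes $S_l$ and weights $w_l>0$ is exact for this integral. Let $P_n$ be the Legendre polynomial. The same rule gives
$$
\sum_l\frac{w_l}{S_l}=\int_0^1\frac{1-P_n(1-2S)}{S}\,dS=2\Big(1+\frac12+\dots+\frac1n\Big)<k.
$$
Thus $\mathcal LR$ is a combination of $R(0)$ and the $R(S_l)$ with positive weights. It vanishes only if $R$ has $2n+1\ge k$ zeros, counted with multiplicity, which is impossible.

It remains to treat $k\ge5$ and $2\le m\le k-2$.

**Step 3: two estimates.** These hold for all $k\ge2$ and $1\le m\le k-1$. Let $\psi^*(\tau)=e^\tau\psi_{k-m,k}(-\tau)$. A change of variable gives
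$$
\psi_{m,k}(\tau)-\psi^*(\tau)=\frac1{k!}\int_0^{-\tau}(u+\tau)^mu^{k-m}e^{-u}\,du.
$$
This difference vanishes to order $k+1$ at zero. For real $\vartheta$, the beta integral gives
$$
|\psi_{m,k}(\mathrm i\vartheta)-\psi^*(\mathrm i\vartheta)|\le\frac{|\vartheta|^{k+1}}{(k+1)!\binom km}. \tag{10}
$$

The second estimate is
$$
\operatorname{Im}\psi_{m,k}(\delta+\mathrm i\pi)\ge\beta_{m,k}:=\frac{2m(k-m)}{k(k-1)}\qquad\text{for all }\delta\ge0. \tag{11}
$$
First let $\delta=0$. For $m=1$ the left side is $\pi/k$. For $m=k-1$ and $k=2,3,4,5$, multiplying the left side by $k$ gives
$$
\pi,\qquad 2\pi,\qquad 3\pi-\pi^3/6,\qquad 4\pi-\pi^3/3,
$$
all of which exceed $2$. For $m=k-1$ and $k\ge6$, (10) shows that this multiple is at least $\pi-\pi^7/7!>2$.

For $2\le m\le k-2$, use induction on $k$ and the recursion
$$
\psi_{m,k}=\frac mk\,\psi_{m-1,k-1}+\frac{k-m}k\,\psi_{m,k-1}.
$$
The numbers $\beta_{m,k}$ satisfy the same recursion, so (11) holds at $\delta=0$.

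Finally, $\psi_{m,k}'=\frac mk\psi_{m-1,k-1}$ and $\psi_{0,k}=1$. By induction on $m$, the left side of (11) is nondecreasing in $\delta\ge0$. This proves (11).

**Step 4: moving the contour.** The only pole of $\omega$ in the strip $|\operatorname{Im}\tau|\le\pi$ is at zero, and its order is at most $k$. Cut the strip along the imaginary axis, indenting the cut to the left of zero. Integrate $\psi_{m,k}\omega$ around the right half and $\psi^*\omega$ around the left half. Each integrand decays exponentially in its half.

Add the two integrals. Since $(\psi_{m,k}-\psi^*)\omega$ is analytic at zero, the indentation can be removed. We obtain $\mathcal LR=I_1+I_2$, where
$$
I_1=\frac1\pi\int_0^\infty\frac{R(\Lambda(\delta))\operatorname{Im}\psi_{m,k}(\delta+\mathrm i\pi)+R(\Lambda(-\delta))\operatorname{Im}\psi_{k-m,k}(\delta+\mathrm i\pi)}{1+e^\delta}\,d\delta,
$$
$$
I_2=-\frac1{2\pi}\int_{-\pi}^\pi\big[(\psi_{m,k}-\psi^*)\,\omega\big](\mathrm i\vartheta)\,d\vartheta.
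$$
By (11) and $1/(1+e^\delta)\ge\Lambda'(\delta)$,
$$
I_1\ge\frac{\beta_{m,k}}{\pi}\int_0^1R.
$$

To bound $I_2$, put $\zeta=\tanh(\tau/4)$, so that $e^\tau/(e^\tau-1)=(1+\zeta)^2/(4\zeta)$. The function
$$
W(\zeta)=(1-\zeta^2)\,\zeta^{k-1}R\Big(\frac{(1+\zeta)^2}{4\zeta}\Big)
$$
is a polynomial. Because $R\ge0$ on $[0,1]$, the integral of $|W|$ over the unit circle equals $8\int_0^1R$.

The Fejér–Riesz inequality (Duren, 1970, Theorem 3.13) states that the integral of $|W|$ over a diameter is at most half its integral over the circle. Hence $\int_{-1}^1|W(\mathrm ix)|\,dx\le4\int_0^1R$.

Substitute $x=\tan(\vartheta/4)$ in $I_2$. Then $|\vartheta|\le4|x|$ and $d\vartheta/|e^{\mathrm i\vartheta}-1|=dx/|x|$. By (10),
$$
|I_2|\le\frac{4^{k+1}}{2\pi(k+1)!\binom km}\int_{-1}^1\frac{|x|}{1+x^2}\,|W(\mathrm ix)|\,dx\le\frac{4^{k+1}}{\pi(k+1)!\binom km}\int_0^1R.
$$
For $k\ge5$ and $2\le m\le k-2$,
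$$
\beta_{m,k}\binom km\ge2(k-2)\ge6>\frac{4^6}{6!}\ge\frac{4^{k+1}}{(k+1)!}.
$$
So $I_1>|I_2|$, and $\mathcal LR>0$. ∎

### Proof of Lemma A.6

Let $s^1,s^2,\dots$ be dense in the open simplex. We claim that, for some $n_0$,
$$
(\theta(X),-w)\in\operatorname{conv}\big\{\big(D(s^i,X),\,y(s^i,X,F)\big):i\le n_0\big\}
$$
for all $w\in[1,2]^J$ and all $X$ with distinct entries within $1/n_0$ of $a$.

Otherwise choose a violating pair $(X,w)$ for each $n_0$. Pass to a subsequence as in the hypothesis, with $w\to w_*$. The limit $y_*$ of $y(\cdot,X,F)$ maps the open simplex onto $\mathbb R^J$.

The point $(\theta_*,-w_*)$ is interior to the convex hull of the range of $(D_*,y_*)$. If it were not, there would be a nonzero $(\lambda_1,\lambda_2)$ with
$$
\lambda_1'(D_*-\theta_*)+\lambda_2'(y_*+w_*)\ge0\qquad\text{for all }s.
$$
Boundedness of $D_*$ forces $\lambda_2=0$, and the choice of $\theta_*$ then forces $\lambda_1=0$.

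The point is therefore interior to the hull generated by finitely many $s^i$. This property survives small perturbations of the point and of the generators, which contradicts the violations.

Given $(X,w)$, draw $s$ from $s^1,\dots,s^{n_0}$ using the representing weights of least Euclidean norm. These weights are measurable. With $p=w$ we get $\mathbb E[y+p\mid Z]=0$ and $\mathbb E[D\mid Z]=\theta(X)$. ∎

## C Appendix: Proofs of Main Theorems

### Proof of Theorem 3.1

**Step 1: the price coefficient.** Put $H=y(s,X,F^*)-y(s,X,F)$ and $g=f^*-f$. By (1),
$$
\mathbb E[H_j\mid Z]=g_j(x_j,c)+(\alpha^*-\alpha)\bar p_j.
$$
By (3) and Lemma A.1(i), $|H_1-H_2|\le C|x_1-x_2|$. Subtract the equations for $j=1$ and $j=2$, and take standard deviations given $(X,c)$. On $\mathcal X^J$ this gives
$$
|\alpha^*-\alpha|\sqrt{\underline v}\le C|x_1-x_2|.
$$
By Condition 2.2 the right side is arbitrarily small with positive probability. So $\alpha^*=\alpha$.

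A conditional mean lies in the convex hull of the possible values. Hence, for almost every $c$, the functions $g_j(\cdot,c)$ satisfy (4) almost everywhere. Fix such a $c$, and let $g$ be the Lipschitz function given by Lemma A.2.

**Step 2: induction on the order.** The means of $F$ and $F^*$ agree. Suppose the moments of order below $k$ agree, where $2\le k\le J$.

Take $e\in\mathcal X$. By convexity, $te\in\mathcal X$ for $0<t\le1$. Let $\gamma$ be the difference between the $k$-th moments of $e'\nu$ under $F$ and $F^*$, where $\nu$ now denotes the slope coefficients. When all products lie on this ray, Lemma A.1(ii) applies to $e'\nu$.

Placing all products at $te$ shows that $|g(te)|\le Ct^k$ for small $t$. So there is a sequence $r\to0$ along which
$$
k!\,r^{-k}g(rte)\to G(t)\qquad\text{for every positive rational }t.
$$
Put $G(0)=0$. Then $|G(t)|\le Ct^k$.

Now take $x_j=rt_je$ with distinct positive rationals $t_j$, and let $r\to0$ in (4). There is a probability law on $\mathcal S$, depending on the $t_j$, such that $G$ agrees at $0,t_1,\dots,t_J$ with the polynomial
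$$
\gamma\,\mathbb E\big[Q_{s,(t_j)}(t)-Q_{s,(t_j)}(0)\big]=\gamma t^k-\gamma k\,\mathbb E\Big[\sum_js_jt_j\Big]t^{k-1}+\cdots. \tag{12}
$$
Since $k\le J$, it follows that $G[0,t_1,\dots,t_k]=\gamma$ for all choices of the points. Fix $t_1,\dots,t_{k-1}$ and vary $t_k$. This shows that $G$ is a polynomial of degree at most $k$ whose coefficient on $t^k$ is $\gamma$. The bound $|G(t)|\le Ct^k$ then gives $G(t)=\gamma t^k$.

The polynomials $G$ and (12) have degree at most $k$ and agree at $J+1>k$ points, so they are equal. Comparing coefficients of $t^{k-1}$ gives $\gamma\,\mathbb E[\sum_js_jt_j]=0$. Hence $\gamma=0$.

This holds for all $e$ in an open set, so all joint moments of order $k$ agree. ∎

### Proof of Theorem 3.2

We may assume $F\ne F^*$. Let $k\ge J+1$ be the first order at which their moments differ, and let $\gamma\ne0$ be the difference. Put $\Delta=K_F-K_{F^*}$ and $r=\max_j|x_j|$. We apply Lemma A.6 with $a=0$, $\theta=0$ and
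$$
D(s,X)=\big(r^{n-k}\,\Delta[0,x_1,\dots,x_n]\big)_{n=1}^J.
$$

For fixed $s$, the function $\Delta$ is analytic in $(x,X)$ near zero, by the analytic implicit function theorem. Lemma A.1(ii) gives its homogeneous term of lowest degree. Along a subsequence with $X/r\to(t_1,\dots,t_J)$, therefore,
$$
D(s,X)\to D_*(s)=\frac\gamma{k!}\big(Q_{s,(t_j)}[0,t_1,\dots,t_n]\big)_{n=1}^J.
$$
The limit is a polynomial in $s$. Its ranges over the open and the closed simplex thus have convex hulls with the same interior. We must show that this interior contains zero.

The points $t_0=0,t_1,\dots,t_J$ are not all equal. An affine change of variable multiplies $Q$ and its divided differences by nonzero constants. So we may assume that the smallest point is $0$ and the largest is $1$. Shares concentrated on these two points generate every polynomial $Q^S$. Consider
$$
\Pi(x)=x^{k-J-1}\prod_{j=0}^J(x-t_j).
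$$
Each factor $x-t_j$ is a convex combination of $x$ and $x-1$. One factor equals $x$, and another equals $x-1$. Hence $\Pi$ is a convex combination of the polynomials $x^{k-m}(x-1)^m$ with $1\le m\le k-1$. By Lemma A.5, it is interior to $\operatorname{conv}\{Q^S\}$ modulo constants.

The $J$ divided differences define an affine map from monic polynomials modulo constants to $\mathbb R^J$. This map is onto because $J\le k-1$, so it is open. It sends $\Pi$ to zero. Thus zero is an interior point, as required.

Lemma A.6 now gives a design in which $(F,-1,0)$ fits and $\mathbb E[D\mid Z]=0$. Since $\Delta(0)=0$, Newton's interpolation formula gives $\mathbb E[\Delta(x_j)\mid Z]=0$ for every $j$. By (3), $(F^*,-1,0)$ also fits. ∎

### Proof of Theorem 4.1

Write $\Sigma=\Sigma_0+h\Gamma$ with $(h,\Gamma)\in\mathcal K$, and put $\Delta\alpha=\alpha-\alpha_0$. For an admissible $f$, let $g=f-f_0$. The residual in the definition of $N$ is
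$$
\mathcal E=h\,\mathbb E[H^{h,\Gamma}\mid Z]-\Delta\alpha\,\bar p-(g_j(x_j,c))_j.
$$
We may assume $\|\mathcal E\|<\infty$. We have $\mathbb E[H^{h,\Gamma}\mid Z]\in\operatorname{conv}H^{h,\Gamma}(\mathcal S,X)$. If $h>0$, apply Lemma A.4 to $g(\cdot,c)/h$ for each $c$. With Condition 2.2 this gives
$$
c_1\sqrt{\underline\rho}\;h\le\|\mathcal E\|+M|\Delta\alpha|. \tag{13}
$$
The inequality is trivial if $h=0$.

Next, $|H_1^{h,\Gamma}-H_2^{h,\Gamma}|\le C|x_1-x_2|$, uniformly on $\mathcal K$. On the event $\{X\in\mathcal X^J,\ |x_1-x_2|\le\varepsilon\}$, Condition 2.3 therefore gives
$$
\sqrt{\underline v}\,|\Delta\alpha|\le C\varepsilon h+\operatorname{Var}(\mathcal E_1-\mathcal E_2\mid X,c)^{1/2}.
$$
By Condition 2.2, the probability of this event is bounded below. Averaging over it yields
$$
\sqrt{\underline v}\,|\Delta\alpha|\le C\varepsilon h+C_\varepsilon\|\mathcal E\|.
$$
Choose $\varepsilon$ with $MC\varepsilon/\sqrt{\underline v}\le c_1\sqrt{\underline\rho}/2$, and substitute into (13). This gives $h\le C\|\mathcal E\|$, and then $|\Delta\alpha|\le C\|\mathcal E\|$. Taking the infimum over $f$ proves (2). Once $(\Sigma_0,\alpha_0)$ is known, (1) determines $f_0$. ∎

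### Proof of Theorem 4.2

We apply Lemma A.6 with $F=\mathcal N(0,\Sigma_0)$ and a point $a$ at which $q_0(a)>0$. By (3), it suffices to make the conditional mean of $K_F(x_j)-K_{F^*}(x_j)$ a function of $x_j$ alone, where $F^*=\mathcal N(0,\Sigma)$. By Lemma A.3(i), we may replace each $K$ by the corresponding $\Psi$.

**Case (i).** Take $\Sigma=0$ and $D=(\Psi_0[x_1,\dots,x_n])_{n=1}^J$. The limit $D_*$ consists of the Taylor coefficients of $\Psi_0$ at $a$ of orders $0,\dots,J-1$. By Lemma A.3(ii)–(iii), these are bounded and affinely independent functions of $S$. So their convex hull has an interior point.

Let $G$ be the polynomial whose Taylor coefficients are given by that point, and let $\theta(X)$ be its divided differences. Lemma A.6 gives $\mathbb E[\Psi_0(x_j)\mid Z]=G(x_j)$.

**Case (ii).** Take $\Sigma=0$. Put $V_{jl}=\tilde x_j'\Sigma_0\tilde x_l$ and
$$
(\omega_1,\omega_2)'=-\int_0^1\nabla\Phi\big(y+\tilde X\Sigma_0(t\tilde x_1+(1-t)\tilde x_2)\big)\,dt.
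$$
Then
$$
\Psi_0(x_1)-\Psi_0(x_2)=-\omega_1(V_{11}-V_{12})+\omega_2(V_{22}-V_{12}).
$$
Let $D=(\Psi_0(x_1),\omega_1,\omega_2)$. Its limit is
$$
D_*=\big(\ell(\delta+v)-\ell(\delta),\ \mu s_1/S,\ \mu s_2/S\big).
$$
These three functions are bounded. They are also affinely independent: vary $s_1/S$ first, and then apply Lemma A.3(iii).

Their convex hull is symmetric in the last two coordinates, so it has an interior point $(\gamma_0,\gamma,\gamma)$. Put $G(x)=\gamma_0-\gamma(q_0(x)-q_0(a))$ and $\theta(X)=(G(x_1),\gamma,\gamma)$. Lemma A.6 and the identity above give $\mathbb E[\Psi_0(x_j)\mid Z]=G(x_j)$ for $j=1,2$.

**Case (iii).** Choose $\Sigma$ such that $b(a)$ and $b_0(a)$ are linearly independent and $q(a)$ is small. At $X=(a,a,a)$, the value, gradient and Hessian of $\Psi_0-\Psi$ at $a$ are
$$
\Psi_0(a)-\Psi(a),\qquad \mu b-\mu_0b_0,\qquad \kappa bb'-\kappa_0b_0b_0'.
$$
Consider the five functions $\Psi_0(a)-\Psi(a)$, $\mu$, $\mu_0$, $\kappa$ and $\kappa_0$ of $S$. At $q(a)=0$ we have $(\Psi(a),\mu,\kappa)=(0,S,S(1-S))$, so they are affinely independent by Lemma A.3(iii). By continuity this persists for small $q(a)$. Choose an interior point of their convex hull, and let $G$ be the quadratic with the corresponding value, gradient and Hessian at $a$.

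Label three distinct points so that $l=|x_2-x_1|$ is the largest distance. Write $x_2=x_1+le$ and $x_3=x_1+te+zn$, with $e,n$ orthonormal and $0\le t\le l$. The three numbers
$$
L_0\phi=\phi(x_1),\qquad L_1\phi=\frac{\phi(x_2)-\phi(x_1)}l,\qquad L_2\phi=\frac{\phi(x_3)-\phi(x_1)-tL_1\phi}{|z|+t(l-t)}
$$
determine the values of $\phi$ at the three points. As $X\to(a,a,a)$, they converge along a subsequence to
$$
\phi(a),\qquad\partial_e\phi(a),\qquad\lambda\,\partial_n\phi(a)-\tfrac12(1-|\lambda|)\,\partial_e^2\phi(a),
$$
for some $\lambda\in[-1,1]$. The convergence is uniform over $\phi$ in bounded subsets of $C^3$.

In our five-parameter family, the value, the gradient and $\partial_e^2$ can be chosen freely, because $e$ is not orthogonal to both $b$ and $b_0$. So the limiting functionals map the family onto $\mathbb R^3$, and interior points go to interior points. Lemma A.6 applies with $D=(L_i(\Psi_0-\Psi))_i$ and $\theta=(L_iG)_i$. It gives $\mathbb E[(\Psi_0-\Psi)(x_j)\mid Z]=G(x_j)$. ∎

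### Proof of Theorem 5.1

Use case (b) of Lemma A.4, with $e_*$ the price axis. The function
$$
g_j(\bar x_j,c)=(f_j-f_{0j})(x_j^\circ,c)+\Delta\alpha\,\bar p_j
$$
is affine along $e_*$. The residual is $\mathcal E=h\,\mathbb E[H^{h,\Gamma}(s,X)\mid Z]-(g_j)_j$.

The function $H^{h,\Gamma}$ is Lipschitz in $X$, uniformly on $\mathcal K$. So $\mathbb E[H^{h,\Gamma}(s,X)\mid Z]$ lies within $C\bar\varepsilon$ of $\operatorname{conv}H^{h,\Gamma}(\mathcal S,\bar X)$. Lemma A.4 and overlap give
$$
\|\mathcal E\|\ge h\big(c_1\sqrt{\underline\rho}-C\bar\varepsilon\big).
$$
For small $\bar\varepsilon$, this yields $h\le C\|\mathcal E\|$.

It follows that $\|g_1\|\le\|\mathcal E\|+Ch\le C\|\mathcal E\|$. By overlap, the $L^2$ distance from $\bar p_1$ to the functions of $(x_1^\circ,c)$ is bounded below. Hence $|\Delta\alpha|\le C\|g_1\|$, and (2) follows. ∎

### Proof of Proposition 5.1

Fix $x_j^\circ=a^\circ$ for all $j$. Consider the $3J$ functions
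$$
\big(p,\ y(s,X,\Sigma_0),\ y(s,X,\Sigma)\big)
$$
of $s$ and of $p\in[1,2]^J$. We claim they are affinely independent. Suppose a combination with coefficient vectors $(\lambda_1,\lambda_2,\lambda_3)$ is constant.

As the inside shares tend to zero, every $y_j\to-\infty$ and $\Psi\to0$. So $y_j=\log s_j-\frac12q(x_j)+o(1)$. The logarithmic terms force $\lambda_3=-\lambda_2$. In the limit,
$$
\lambda_1'p+\tfrac12\sum_j\lambda_{2j}\,(q-q_0)(x_j)
$$
is constant in $p$. The two price variances differ, so the terms in $p_j^2$ force $\lambda_2=0$. Then $\lambda_1=0$, which proves the claim.

The convex hull of the range is symmetric under permutations of the products. It therefore has an interior point $(p^*\mathbf 1,y_0^*\mathbf 1,y^*\mathbf 1)$. This point is interior to the hull generated by finitely many pairs $(s,p)$.

Consequently, for $X^\circ$ near $(a^\circ,\dots,a^\circ)$ and $w$ near $p^*\mathbf 1$, there is a law on these pairs under which the three vectors have means
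$$
w,\qquad y_0^*\mathbf 1+\alpha_0(w-p^*\mathbf 1),\qquad y^*\mathbf 1+\alpha(w-p^*\mathbf 1).
$$
Choose it measurably, as in Lemma A.6. Draw the $(x_j^\circ,w_j)$ independently and uniformly from a small ball around $(a^\circ,p^*)$. Then $\bar p=w$, the stated conditions hold, and both parameters fit with constant $f$. ∎

### Proof of Corollary 5.1

Let $\mathcal E_{\Sigma,\alpha}$ have components
$$
\mathbb E[y_j-\alpha p_j\mid Z]-\mathbb E[y_j-\alpha p_j\mid x_j^\circ,c].
$$
Then $\|\mathcal E_{\Sigma,\alpha}\|=N(\Sigma,\alpha)$, and the $i$-th entry of $m_n$ is $\mathbb E[\phi_i'\mathcal E_{\Sigma,\alpha}]$.

Divide $\mathcal E_{\Sigma,\alpha}$ by $h+|\Delta\alpha|$. The result is a continuous linear image of
$$
\lambda_1H^{h,\Gamma}-\lambda_2p,\qquad |\lambda_1|,|\lambda_2|\le1,\quad (h,\Gamma)\in\mathcal K.
$$
These normalized residuals therefore have compact closure in $L^2$. By (2), the closure does not contain zero.

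Every element of the closure has a nonzero inner product with some $\phi_i$. By compactness, finitely many $\phi_i$ suffice, and the largest absolute inner product is bounded away from zero. ∎
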